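\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumerate}
\usepackage[margin=30mm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\setint}{int}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\ri}{ri}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bbL}{\mathbb{L}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbY}{\mathbb{Y}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\COP}{\mathcal{COP}}

\title{A short derivation of the facial structure of copositive and completely positive cones over a second-order cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
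\maketitle

\begin{abstract}\noindent
Nishijima and Louren\c{c}o determined the faces of the copositive and completely positive cones over a second-order cone, together with their dimensions and exposedness.
We give a short proof of the whole classification, using only textbook facts about convex cones and positive semidefinite matrices.
We then read off their formulas for chains of faces.
The same argument describes the faces of the copositive cone associated with any nonsingular indefinite quadratic form.
\end{abstract}

\section{Introduction}
A closed cone $\bbK\subseteq\bbR^n$ gives rise to two convex cones in the space $\bbS^n$ of real symmetric matrices of order $n$: the \emph{copositive cone}
\[
\COP(\bbK)\coloneqq\{\bm A\in\bbS^n\mid \bm x^\top\bm A\bm x\ge0\text{ for all }\bm x\in\bbK\}
\]
and the \emph{completely positive cone}
\[
\CP(\bbK)\coloneqq\{\bm a_1\bm a_1^\top+\dots+\bm a_k\bm a_k^\top\mid k\ge1,\ \bm a_1,\dots,\bm a_k\in\bbK\}.
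\]
Many nonconvex quadratic problems become linear problems over such cones~\cite{Burer}, which is one reason to study their geometry.

For the nonnegative orthant, extreme rays and maximal faces were examined by Dickinson~\cite{Dickinson}.
For the second-order cone
\[
\bbL^n\coloneqq\Bigl\{\bm x\in\bbR^n\Bigm| x_1\ge\sqrt{x_2^2+\dots+x_n^2}\Bigr\},\qquad n\ge2,
\]
both cones have semidefinite descriptions~\cite{LS,SZ} in terms of the matrix $\bm J\coloneqq\operatorname{diag}(1,-1,\dots,-1)$.
A cone isomorphic to $\COP(\bbL^2)$ serves in \cite[Example~1]{Pataki} as an example with a non-exposed face.
Nishijima and Louren\c{c}o~\cite{NL} found all faces of $\COP(\bbL^n)$ and $\CP(\bbL^n)$, computed their dimensions, and decided which are exposed.
To our knowledge, theirs is the only earlier proof of this classification.
Nishijima~\cite{Nishijima} has since determined the symmetric cones $\bbK$ for which every face of $\CP(\bbK)$ is exposed.

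In this paper, we give a simpler proof of the classification, stated as Theorems~\ref{thm:COP} and~\ref{thm:CP}.
The original proof runs through statements 3.1--3.13 and 4.1--4.9 of \cite{NL} and several preliminary lemmas.
Two observations remove most of that work.

The first is that $\bm P\bm a=\bm0$ implies $(\bm P+t\bm J)\bm a=t\bm J\bm a$.
For $\bm a\ne\bm0$, the sum $\bm P+t\bm J$ then determines $\bm P$ and $t$.
It follows that each maximal face of $\COP(\bbL^n)$ is a positive semidefinite cone or the \emph{direct product} of such a cone and a ray, so its faces and their dimensions are known at once.
This replaces Lemmas~3.2, 3.3, 3.6, and~3.11 of \cite{NL}, as well as the case-by-case verification that the candidate sets are faces.

The second is that one family of matrices, an orthogonal projection plus a rank-one term, both exposes faces of $\COP(\bbL^n)$ and gives the dimensions of faces of $\CP(\bbL^n)$.
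This replaces the construction of bases in the interior and on the boundary of the cone \cite[Lemmas~2.6, 2.7, and~3.4]{NL} and of linearly independent families of matrices \cite[Lemma~4.5, Propositions~4.6 and~4.8]{NL}.
We also do without the homogeneity of $\bbL^n$, the duality between maximal faces and exposed rays, and Lemmas~4.1--4.3 of \cite{NL}.

We keep two ideas from \cite{NL}: working inside the faces exposed by rank-one matrices, and the obstruction to exposedness in their Lemma~3.7.
No result of that paper is assumed, and the semidefinite descriptions, which it quotes, are proved here.
Its Section~5 and appendix deal with other underlying cones and are not treated.

Section~\ref{sec:prelim} fixes the notation and derives the semidefinite descriptions.
Sections~\ref{sec:COP} and~\ref{sec:CP} prove the classification for $\COP(\bbL^n)$ and $\CP(\bbL^n)$ and deduce the results on chains of faces.
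Section~\ref{sec:ext} gives an extension to other quadratic forms.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Our notation is close to that of \cite{NL}.
We write $\bm x=(x_1;\bm x_{2:n})$, $\bm x^{\otimes2}\coloneqq\bm x\bm x^\top$, $\langle\bm A,\bm B\rangle\coloneqq\operatorname{tr}(\bm A\bm B)$, and $T_d\coloneqq d(d+1)/2$.
Interior, relative interior, and boundary are denoted by $\setint$, $\ri$, and $\partial$, and $\bm e_1,\dots,\bm e_n$ is the standard basis.
The matrix of the orthogonal projection onto a subspace $\bbY$ is $\bm\Pi_{\bbY}$.
Finally, we set
\[
q(\bm x)\coloneqq\bm x^\top\bm J\bm x=x_1^2-\lVert\bm x_{2:n}\rVert^2 .
\]
Thus $q(\bm x)\ge0$ exactly when $\bm x\in\bbL^n\cup(-\bbL^n)$, and the zeros of $q$ in $\bbL^n$ form $\partial\bbL^n$.

\subsection{Cones and their faces}
Let $\bbK$ be a closed convex cone in a Euclidean space, with dual cone $\bbK^*$.
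A \emph{face} of $\bbK$ is a nonempty convex subcone $\bbF$ such that $x,y\in\bbK$ and $x+y\in\bbF$ imply $x,y\in\bbF$.
It is \emph{proper} if $\bbF\ne\bbK$, and \emph{exposed by} $h\in\bbK^*$ if $\bbF=\bbK\cap\{h\}^\perp$.
It is immediate from the definition that the faces of a face $\bbF$ are the faces of $\bbK$ contained in $\bbF$, and that the faces of a direct product are the products of faces.
We write $\ell_{\bbK}$ for the largest number of faces in a strictly increasing chain.
The largest number of non-polyhedral faces in such a chain is the \emph{distance to polyhedrality} $\ell_{\rm poly}(\bbK)$.

The next two lemmas collect the textbook facts that we need.

\begin{lemma}[{\cite[Sections~11, 14, 16, and~18]{Rockafellar}}]\label{lem:convex}
Let $\bbK$ and $\bbK'$ be closed convex cones.
\begin{enumerate}[(i)]
\item $\bbK^{**}=\bbK$. If $\setint\bbK\cap\setint\bbK'\ne\emptyset$, then $(\bbK\cap\bbK')^*=\bbK^*+(\bbK')^*$.
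\item If $\setint\bbK\ne\emptyset$, each proper face of $\bbK$ is orthogonal to a nonzero element of $\bbK^*$.
\item If $\bbF$ and $\bbG$ are faces of $\bbK$ and $\bbG$ meets $\ri\bbF$, then $\bbF\subseteq\bbG$.
\end{enumerate}
\end{lemma}

Let $\bbS^n_+$ be the positive semidefinite cone.
For a subspace $\bbX\subseteq\bbR^n$, let $\bbS(\bbX)$ be the space of symmetric matrices whose range lies in $\bbX$, and put $\bbS_+(\bbX)\coloneqq\bbS(\bbX)\cap\bbS^n_+$.

\begin{lemma}[{see \cite[Section~II.12]{Barvinok}}]\label{lem:psd}
Let $d=\dim\bbX$.
The cone $\bbS_+(\bbX)$ is linearly isomorphic to $\bbS^d_+$ and spans the $T_d$-dimensional space $\bbS(\bbX)$.
Its relative interior consists of its elements with range $\bbX$, and its faces are the cones $\bbS_+(\bbY)$ for subspaces $\bbY\subseteq\bbX$.
Moreover, $\bbS_+^n$ is self-dual, and $\bbS^n_+\cap\{\bm H\}^\perp=\bbS_+(\Ker\bm H)$ for $\bm H\in\bbS^n_+$.
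\end{lemma}

The family of matrices announced in the introduction is $\bm\Pi_{\bbY}+\bm z^{\otimes2}$ with $\bm z\in\bbY$.
Each of them is positive semidefinite with range $\bbY$ and kernel $\bbY^\perp$, and
\begin{equation}\label{eq:adjust}
\langle\bm\Pi_{\bbY}+\bm z^{\otimes2},\bm J\rangle=\langle\bm\Pi_{\bbY},\bm J\rangle+q(\bm z).
\end{equation}
So $\bm z$ adjusts the inner product with $\bm J$ while the range stays fixed.

\subsection{Copositive and completely positive cones}
The following descriptions~\cite{LS,SZ} are a form of the S-lemma~\cite{PT}.
The proof is the sign-averaging argument of Ben-Tal and Nemirovski~\cite{BN}.

\begin{lemma}\label{lem:S}
The cones $\CP(\bbL^n)$ and $\COP(\bbL^n)$ are mutually dual, and
\[
\CP(\bbL^n)=\{\bm H\in\bbS^n_+\mid\langle\bm H,\bm J\rangle\ge0\},\qquad
\COP(\bbL^n)=\bbS^n_++\bbR_+\bm J.
\]
\end{lemma}

\begin{proof}
In the first formula, ``$\subseteq$'' is clear.
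Given $\bm H$ in the right-hand side, put $\bm B\coloneqq\bm H^{1/2}\bm U$, with $\bm U$ orthogonal and chosen so that $\bm B^\top\bm J\bm B$ is diagonal.
Every $\bm s\in\{\pm1\}^n$ satisfies $q(\bm B\bm s)=\operatorname{tr}(\bm B^\top\bm J\bm B)=\langle\bm H,\bm J\rangle\ge0$.
Hence $\bm H=\bm B\bm B^\top=2^{-n}\sum_{\bm s}(\bm B\bm s)^{\otimes2}\in\CP(\bbL^n)$.

Thus $\CP(\bbL^n)$ is the intersection of $\bbS^n_+$ and a closed half-space, whose interiors meet because $\bm J$ has a positive eigenvalue.
Since $\COP(\bbL^n)=\CP(\bbL^n)^*$ by definition, Lemma~\ref{lem:convex}(i) gives the remaining claims.
\end{proof}

\section{Facial structure of $\COP(\bbL^n)$}\label{sec:COP}
\subsection{Faces of $\COP(\bbL^n)$}
The next theorem combines Theorems~3.1, 3.9, and~3.13 of \cite{NL}.

\begin{theorem}\label{thm:COP}
Let $\bm a=(1;\bm v)$ with $\lVert\bm v\rVert\le1$, let $\bm b\coloneqq\bm J\bm a=(1;-\bm v)$, and let $\bbX$ be a $d$-dimensional subspace of $\{\bm a\}^\perp$.
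\begin{enumerate}[(i)]
\item $\bbS_+(\bbX)$ is a face of $\COP(\bbL^n)$ of dimension $T_d$.
It is exposed if and only if $\bm b\notin\bbX$, which always holds when $\lVert\bm v\rVert<1$.
\item If $\lVert\bm v\rVert=1$, then $\bbS_+(\bbX)+\bbR_+\bm J$ is a face of $\COP(\bbL^n)$ of dimension $T_d+1$.
It is exposed if and only if $\bm b\notin\bbX$ or $\bbX=\{\bm a\}^\perp$.
\end{enumerate}
For fixed $\bm a$, these are all the faces of $\bbM_{\bm a}\coloneqq\COP(\bbL^n)\cap\{\bm a^{\otimes2}\}^\perp$.
As $\bm a$ varies, they are all the proper faces of $\COP(\bbL^n)$.
\end{theorem}

\begin{proof}
A matrix $\bm H\in\CP(\bbL^n)$ is nonnegative on both summands of $\bbS^n_++\bbR_+\bm J$, so the face that it exposes is
\begin{equation}\label{eq:exposed}
\COP(\bbL^n)\cap\{\bm H\}^\perp=
\begin{cases}
\bbS_+(\Ker\bm H)&\text{if }\langle\bm H,\bm J\rangle>0,\\
\bbS_+(\Ker\bm H)+\bbR_+\bm J&\text{if }\langle\bm H,\bm J\rangle=0.
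\end{cases}
\end{equation}

\emph{Faces and dimensions.}
By Lemma~\ref{lem:convex}(ii), a proper face is orthogonal to a nonzero sum $\sum_i\bm h_i^{\otimes2}$ with $\bm h_i\in\bbL^n$.
It is then orthogonal to each term, so it lies in some $\bbM_{\bm a}$.
By \eqref{eq:exposed}, $\bbM_{\bm a}$ is $\bbS_+(\{\bm a\}^\perp)$ if $q(\bm a)>0$ and $\bbS_+(\{\bm a\}^\perp)+\bbR_+\bm J$ if $q(\bm a)=0$.
The linear map $(\bm P,t)\mapsto\bm P+t\bm J$ is injective on $\bbS(\{\bm a\}^\perp)\times\bbR$, because $(\bm P+t\bm J)\bm a=t\bm b$ and $\bm b\ne\bm0$.
It therefore gives a linear isomorphism
\begin{equation}\label{eq:product}
\bbM_{\bm a}\cong
\begin{cases}
\bbS_+(\{\bm a\}^\perp)\times\{0\}&\text{if }q(\bm a)>0,\\
\bbS_+(\{\bm a\}^\perp)\times\bbR_+&\text{if }q(\bm a)=0.
\end{cases}
\end{equation}
Lemma~\ref{lem:psd} now yields the list of faces and their dimensions.

\emph{Exposedness when $\bm b\notin\bbX$.}
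Choose $\bm y\in\bbX^\perp$ with $\bm b^\top\bm y=1$.
Since $\bm a\in\bbX^\perp$, the positive semidefinite matrix $\bm H_s\coloneqq\bm\Pi_{\bbX^\perp}+(\bm y+s\bm a)^{\otimes2}$ has kernel $\bbX$ for every $s\in\bbR$, and by \eqref{eq:adjust},
\[
\langle\bm H_s,\bm J\rangle=\langle\bm H_0,\bm J\rangle+2s+(1-\lVert\bm v\rVert^2)s^2 .
\]
This is positive for large $s$, and if $\lVert\bm v\rVert=1$, it vanishes for some $s$.\footnote{Moving along a zero of $q$ is the classical way to show that a nondegenerate isotropic form takes every value; see \cite[Chapter~IV]{Serre}.}
The corresponding matrices $\bm H_s$ lie in $\CP(\bbL^n)$ by Lemma~\ref{lem:S}, and by \eqref{eq:exposed} they expose the faces in (i) and (ii), respectively.

\emph{Exposedness when $\bm b\in\bbX$.}
Here $1-\lVert\bm v\rVert^2=\bm a^\top\bm b=0$, and both faces contain $\bm b^{\otimes2}$.
Suppose that one of them is exposed by $\bm H$, and write $\bm H$ as a sum of terms $\bm h^{\otimes2}$ with $\bm h\in\bbL^n$.
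Each term satisfies $\bm b^\top\bm h=0$, that is, $\bm v^\top\bm h_{2:n}=h_1$.
Hence $\lVert\bm h_{2:n}-h_1\bm v\rVert^2=-q(\bm h)\le0$, and so $\bm h=h_1\bm a$.
Since the face is proper, $\bm H$ is a positive multiple of $\bm a^{\otimes2}$, and the face is $\bbM_{\bm a}$.
Conversely, $\bbM_{\bm a}$ is exposed.
By \eqref{eq:product}, the face equals $\bbM_{\bm a}$ exactly in case (ii) with $\bbX=\{\bm a\}^\perp$.
\end{proof}

The maximal proper faces are precisely the cones $\bbM_{\bm a}$, because none of them contains another.
Indeed, $\bm x^{\otimes2}\in\bbM_{\bm a}$ if and only if $\bm a^\top\bm x=0$, so $\bbM_{\bm a}\subseteq\bbM_{\bm a'}$ forces $\bm a=\bm a'$.

\subsection{Extreme rays of $\COP(\bbL^n)$}
Selecting the one-dimensional faces, we recover \cite[Proposition~3.17]{NL}.

\begin{proposition}\label{prop:rays}
The exposed rays of $\COP(\bbL^n)$ are $\bbR_+\bm J$ and the rays $\bbR_+\bm x^{\otimes2}$ with $\bm x\notin\bbL^n\cup(-\bbL^n)$.
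The non-exposed extreme rays are the rays $\bbR_+\bm x^{\otimes2}$ with $\bm x\in\partial\bbL^n\setminus\{\bm0\}$.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:COP}(ii) with $d=0$ gives the exposed ray $\bbR_+\bm J$.
Part (i) with $d=1$ gives the rays $\bbR_+\bm x^{\otimes2}$ such that $\bm x\ne\bm0$ and $x_1+\bm v^\top\bm x_{2:n}=0$ for some $\lVert\bm v\rVert\le1$.
Such a $\bm v$ exists if and only if $q(\bm x)\le0$.
If the ray is not exposed, then $\bm b\in\bbR\bm x$ and $q(\bm b)=\bm a^\top\bm b=0$, so $q(\bm x)=0$.
Conversely, if $q(\bm x)=0$, then $\bm x$ is a multiple of some $(1;-\bm v)$ with $\lVert\bm v\rVert=1$, and part (i) for this $\bm v$ shows that the ray is not exposed.
\end{proof}

\subsection{Chains of faces and the distance to polyhedrality of $\COP(\bbL^n)$}
The product structure also gives \cite[Propositions~3.18 and~3.19]{NL}.

\begin{proposition}
We have $\ell_{\COP(\bbL^n)}=n+2$.
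Moreover, $\ell_{\rm poly}(\COP(\bbL^n))$ equals $1$ if $n=2$ and $n$ if $n\ge3$.
\end{proposition}

\begin{proof}
A chain of proper faces lies in a single $\bbM_{\bm a}$.
Put $\delta=0$ for the faces in Theorem~\ref{thm:COP}(i) and $\delta=1$ for those in (ii).
By \eqref{eq:product}, the number $d+\delta\in\{0,\dots,n\}$ increases strictly along the chain, and a face is non-polyhedral exactly when $d\ge2$.
So the chain has at most $n+1$ members.
At most $n-1$ of them are non-polyhedral, and none is if $n=2$.
These bounds are attained by
\[
\bbS_+(\bbX_0)\subsetneq\dots\subsetneq\bbS_+(\bbX_{n-1})\subsetneq\bbM_{\bm a},
\]
where $q(\bm a)=0$ and $\{\bm0\}=\bbX_0\subsetneq\dots\subsetneq\bbX_{n-1}=\{\bm a\}^\perp$.
The cone $\COP(\bbL^n)$ itself adds one to each count, since a cone with a non-exposed face is not polyhedral.
\end{proof}

\section{Facial structure of $\CP(\bbL^n)$}\label{sec:CP}
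\subsection{Faces of $\CP(\bbL^n)$ and their dimensions}
The next theorem is the classification in \cite[Section~4]{NL}, including Propositions~4.4 and 4.6--4.9 there.
Its proof uses two familiar devices.
One is to describe an exposed face by the zeros of a quadratic form; see \cite{Dickinson} and \cite[Lemma~2.9]{Nishijima}.
The other is to recognize a face of a spectrahedron from the range of a relative interior point; see \cite{RG} and \cite[Section~3.2]{Hildebrand}.

\begin{theorem}\label{thm:CP}
The faces of $\CP(\bbL^n)$ are exactly the cones
\begin{align}
\CP(\bbX\cap\bbL^n)&=\{\bm A\in\bbS_+(\bbX)\mid\langle\bm A,\bm J\rangle\ge0\},\label{eq:ge}\\
\CP(\bbX\cap\partial\bbL^n)&=\{\bm A\in\bbS_+(\bbX)\mid\langle\bm A,\bm J\rangle=0\},\label{eq:eq}
\end{align}
where $\bbX$ ranges over the subspaces of $\bbR^n$, and all of them are exposed.
Let $d=\dim\bbX$.
\begin{enumerate}[(i)]
\item If $\bbX$ meets $\setint\bbL^n$, their dimensions are $T_d$ and $T_d-1$, respectively.
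\item Otherwise, $\bbX\cap\bbL^n=\bbR_+\bm x$ for some $\bm x\in\partial\bbL^n$, and both faces equal $\bbR_+\bm x^{\otimes2}$.
Their dimension is $0$ if $\bbX\cap\bbL^n=\{\bm0\}$ and $1$ if not.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Faces and exposedness.}
The quadratic forms of $\bm\Pi_{\bbX^\perp}$ and $\bm\Pi_{\bbX^\perp}+\bm J$ are nonnegative on $\bbL^n$, and their zero sets there are $\bbX\cap\bbL^n$ and $\bbX\cap\partial\bbL^n$.
By the definition of $\CP(\bbL^n)$, these matrices expose the left-hand sides of \eqref{eq:ge} and \eqref{eq:eq}.
By Lemmas~\ref{lem:psd} and~\ref{lem:S}, they expose the right-hand sides.
This proves both equalities and the exposedness.

Now let $\bbF$ be any face, let $\bm H\in\ri\bbF$, and let $\bbX$ be the range of $\bm H$.
Let $\bbG$ be the face \eqref{eq:ge} if $\langle\bm H,\bm J\rangle>0$ and the face \eqref{eq:eq} otherwise.
Since $\bm H\in\bbG$, Lemma~\ref{lem:convex}(iii) gives $\bbF\subseteq\bbG$.
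Since $\bm H\in\ri\bbS_+(\bbX)$, each $\bm A\in\bbG$ satisfies $\bm H-\varepsilon\bm A\in\bbG$ for small $\varepsilon>0$.
As $\bbF$ is a face, it contains $\bm A$.
Thus $\bbF=\bbG$.

\emph{Dimensions.}
In case (i), $q$ takes every positive value on $\bbX$.
By \eqref{eq:adjust}, the open half-space $\langle\cdot,\bm J\rangle>0$ meets $\ri\bbS_+(\bbX)$, so \eqref{eq:ge} has dimension $T_d$.
If $d=1$, then \eqref{eq:eq} is the zero cone, as claimed.
If $d\ge2$, then $\bbX$ contains a vector $\bm y\ne\bm0$ with $y_1=0$.
As $q(\bm y)<0$, the form $q$ takes every real value on $\bbX$.
By \eqref{eq:adjust}, the hyperplane $\langle\cdot,\bm J\rangle=0$ of $\bbS(\bbX)$ meets $\ri\bbS_+(\bbX)$, so \eqref{eq:eq} has dimension $T_d-1$.

In case (ii), $\{\bm v\mid(1;\bm v)\in\bbX\cap\bbL^n\}$ is a convex subset of the unit sphere, so it has at most one point.
Hence $\bbX\cap\bbL^n$ is $\{\bm0\}$ or a ray in $\partial\bbL^n$.
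\end{proof}

\subsection{Chains of faces and the distance to polyhedrality of $\CP(\bbL^n)$}
Counting as in Section~\ref{sec:COP}, we obtain \cite[Propositions~4.11 and~4.12]{NL}.

\begin{proposition}
We have $\ell_{\CP(\bbL^n)}=n+2$ and $\ell_{\rm poly}(\CP(\bbL^n))=n-1$.
\end{proposition}

\begin{proof}
For each face $\bbF$, choose $\bm H\in\ri\bbF$.
Let $\bbX$ be its range, $d$ its rank, and $\delta\in\{0,1\}$ the sign of $\langle\bm H,\bm J\rangle$.
We have just seen that $\bbF$ is \eqref{eq:ge} if $\delta=1$ and \eqref{eq:eq} if $\delta=0$.
If $\bbF\subsetneq\bbF'$, then $\bm H\in\bbF'$ gives $\bbX\subseteq\bbX'$ and $\delta\le\delta'$, and equality cannot hold in both.
So $d+\delta\in\{0,\dots,n+1\}$ increases strictly along a chain.
If $d+\delta\le2$, then $\dim\bbF\le2$ by Theorem~\ref{thm:CP}, and $\bbF$ is polyhedral.
This proves both upper bounds.

With $\bbX_k\coloneqq\operatorname{span}\{\bm e_1,\dots,\bm e_k\}$, the chain
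\[
\{\bm O\}\subsetneq\bbR_+(\bm e_1+\bm e_2)^{\otimes2}\subsetneq\CP(\bbX_2\cap\partial\bbL^n)\subsetneq\CP(\bbX_2\cap\bbL^n)\subsetneq\dots\subsetneq\CP(\bbX_n\cap\bbL^n)
\]
has $n+2$ members, of dimensions $0,1,2,T_2,\dots,T_n$.
The last $n-1$ are not polyhedral, since they have the infinitely many faces $\CP(\bbR(\bm e_1+t\bm e_2)\cap\bbL^n)$, $\lvert t\rvert\le1$.
\end{proof}

\section{Extension to cones defined by a quadratic inequality}\label{sec:ext}
The product structure \eqref{eq:product} does not depend on the signature of $\bm J$.
Let $\bm Q\in\bbS^n$ be nonsingular and indefinite, let $p(\bm x)\coloneqq\bm x^\top\bm Q\bm x$, and let $\bbK\coloneqq\{\bm x\mid p(\bm x)\ge0\}$.
For $\bm Q=\bm J$, we have $\COP(\bbK)=\COP(\bbL^n)$.

\begin{proposition}
The proper faces of $\COP(\bbK)$ are the following, where $\bbX$ is a subspace of $\bbR^n$.
\begin{enumerate}[(i)]
\item $\bbS_+(\bbX)$, where $p(\bm a)\ge0$ for some nonzero $\bm a\in\bbX^\perp$.
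This face is exposed if and only if $p$ takes a positive value on $\bbX^\perp$.
\item $\bbS_+(\bbX)+\bbR_+\bm Q$, where $p(\bm a)=0$ for some nonzero $\bm a\in\bbX^\perp$.
This face is exposed if and only if the restriction of $p$ to $\bbX^\perp$ is zero or indefinite.
\end{enumerate}
\end{proposition}

\begin{proof}
The proof of Lemma~\ref{lem:S}, and that of Theorem~\ref{thm:COP} up to \eqref{eq:product}, use only that $\bm J$ is nonsingular and has a positive eigenvalue.
They apply with $\bm Q$, $p$, $\bbK$ in place of $\bm J$, $q$, $\bbL^n$ and with any nonzero $\bm a\in\bbK$, and they give the list of faces.

Under the stated conditions on $p$, \eqref{eq:adjust} provides $\bm z\in\bbX^\perp$ such that $\langle\bm\Pi_{\bbX^\perp}+\bm z^{\otimes2},\bm Q\rangle$ is positive in (i) and zero in (ii); take $\bm z=\bm0$ if $p$ vanishes on $\bbX^\perp$.
The face is then exposed by \eqref{eq:exposed}.

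Conversely, suppose that a listed face $\bbF$ is exposed by $\sum_i\bm h_i^{\otimes2}$ with $\bm h_i\in\bbK$.
If $\bm x^{\otimes2}\in\bbF\subseteq\bbM_{\bm a}$, then $\bm a^\top\bm x=0$, and \eqref{eq:product} gives $\bm x\in\bbX$.
Hence $\bbX=\{\bm x\mid\bm x^{\otimes2}\in\bbF\}$, which means that the $\bm h_i$ span $\bbX^\perp$.
In (i) we have $\bm Q\notin\bbF$, so some $p(\bm h_i)$ is positive.
In (ii) we have $\bm Q\in\bbF$, so every $p(\bm h_i)$ is zero.
A semidefinite form that vanishes on a spanning set is zero, so $p$ is zero or indefinite on $\bbX^\perp$.
\end{proof}

\end{document}
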